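\documentclass[pra,floatfix,11pt,letterpaper]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}{{\noindent{\bf Proof:}}}{\hfill$\Box$\medskip}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Data Processing for Sandwiched R\'enyi Divergence by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beigi, and independently Frank and Lieb, proved that sandwiched R\'enyi divergence of order $\alpha>1$ cannot increase under a quantum channel. We give a short, self-contained proof of this theorem for all channels and all states, singular or not, on finite-dimensional spaces. Apart from the spectral theorem and the Kraus representation, it rests on three facts: an orthogonal projection is at most the identity, a fractional power of a number is an integral of minima of quadratic functions, and a geometric mean is at most the arithmetic mean. It invokes no complex interpolation, matrix concavity theorem, operator Jensen inequality or many-copy limit. The known extension to $1/2\leq\alpha<1$ follows by H\"older's inequality.
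\end{abstract}


\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{R\'enyi divergence and data processing}\label{sec:intro}

The R\'enyi divergence of order $\alpha$ between two strictly positive probability vectors $p$ and $q$ is
\[
D_\alpha(p\|q)=\frac{1}{\alpha-1}\log\sum_i p_i^\alpha q_i^{1-\alpha}.
\]
It serves as a measure of distinguishability because sending $p$ and $q$ through the same noisy channel never increases it.

Density matrices need not commute, so a quantum version must choose an order for the factors. M\"uller-Lennert et al.~\cite{MDSFT} and Wilde, Winter and Yang~\cite{WWY} introduced the \emph{sandwiched} R\'enyi divergence
\begin{align}\label{eq:def}
D_\alpha(\rho\|\sigma)=\frac{1}{\alpha-1}\log Q_\alpha(\rho\|\sigma),
\qquad
Q_\alpha(\rho\|\sigma)=\tr\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big].
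\end{align}
Powers of positive semi-definite matrices are taken on their supports. When $\alpha>1$ and $\supp(\rho)\not\subseteq\supp(\sigma)$, one sets $D_\alpha(\rho\|\sigma)=\infty$ instead. The \emph{data processing inequality} asserts that
\begin{align}\label{eq:dpi}
D_\alpha(\Phi(\rho)\|\Phi(\sigma))\leq D_\alpha(\rho\|\sigma)
\end{align}
for every quantum channel, that is, every completely positive trace-preserving map $\Phi$.

The papers~\cite{MDSFT,WWY} established~\eqref{eq:dpi} for $1<\alpha\leq2$. Its validity for all $\alpha>1$ in finite dimensions is the main theorem of Beigi~\cite{Beigi}, and Frank and Lieb~\cite{FrankLieb} independently obtained all $\alpha\geq1/2$. The proofs known to us follow four routes.
\begin{enumerate}
\item[(a)] \textbf{Complex interpolation}: Beigi derives a Riesz-Thorin theorem for weighted Schatten norms from the three-line theorem, and bounds an endpoint by the Russo-Dye theorem. Berta, Scholz and Tomamichel~\cite{BST} interpolate norms of purifications instead.

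\item[(b)] \textbf{Joint convexity}: Frank and Lieb deduce joint convexity of $Q_\alpha$, $\alpha>1$, from the concavity theorems of Lieb and Epstein. They then dilate the channel and average over a unitary group. The recent formalization~\cite{Lean} takes this route.

\item[(c)] \textbf{Pinching}: One reduces to commuting states at a cost governed by the number of distinct eigenvalues, and removes this cost by taking many copies and passing to the limit. See Mosonyi and Ogawa~\cite{MO} and Tomamichel~\cite{Tomamichel}.

\item[(d)] \textbf{Operator Jensen inequality}: Wilde~\cite{Wilde} proves invariance under isometries and then monotonicity under partial trace, the latter through a dilation of the Petz recovery map. Both steps use the operator Jensen inequality, and singular states are treated separately. See also~\cite{WangWilming,Li}.
\end{enumerate}

This paper gives a direct proof of Beigi's theorem (see Theorem~\ref{thm:dpi}). If $\Phi$ has Kraus operators $K_1,\dots,K_n$, then the map $X\mapsto(K_1X\ \cdots\ K_nX)$ sends a square root of $\rho$ to a rectangular square root of $\Phi(\rho)$. It preserves the Hilbert-Schmidt norm. Because a certain matrix is a projection, it also contracts a quadratic form weighted by $\sigma^{-1}$. Completing a square and integrating turns these two facts into a contraction for the weight $\sigma^{-s}$, $0<s<1$, and Young's inequality finishes the proof.

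The simplification is that the tools listed in (a)--(d) are replaced by two scalar computations, both given in full. The argument uses a single copy of the channel and handles all states at once.

Several ingredients are due to others. Expressing $Q_\alpha$ through a quadratic form with an auxiliary weight goes back to~\cite{AM,MDSFT} and is the starting point of~\cite{BST,Wilde}, which are the closest earlier proofs. Ours can be viewed as a real-variable counterpart of~\cite{BST}. Young's inequality plays a similar role in~\cite[Lemma~4]{FrankLieb}. The integral formula of Section~\ref{sec:integral} is the classical quadratic interpolation device of Pusz and Woronowicz~\cite{PW} and Kosaki~\cite{Kosaki}, which Hollands~\cite{Hollands} has used to bound sandwiched divergences. Finally, for a partial trace and positive definite weights, our inequalities~\eqref{eq:one} and~\eqref{eq:s} are, up to a transposition, Lemma~1 and Theorem~3 of Lin, Kim and Hsieh~\cite{LKH}, whose subject is strong subadditivity. What we add is a derivation of these inequalities for any channel from one projection, and the observation that a single choice of weight turns them into~\eqref{eq:dpi}.

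Sections~\ref{sec:young} and~\ref{sec:integral} contain the two scalar computations. The main result is proved in Section~\ref{sec:main} and extended to $1/2\leq\alpha<1$ in Section~\ref{sec:below}.

\emph{Note:} Our hypotheses are those of Beigi's theorem: finite dimensions and complete positivity. M\"uller-Hermes and Reeb~\cite{MHR} later observed that his method also covers maps that are merely positive, and~\cite{BST} treats von Neumann algebras. We do not reprove these extensions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Young's inequality}\label{sec:young}

Matrices may be rectangular, and $\|X\|_2^2=\tr(X^\dagger X)$. From now on $1<\alpha<\infty$ and
\[
s=1-\frac1\alpha\in(0,1).
\]
The matrices $NN^\dagger$ and $N^\dagger N$ have the same non-zero eigenvalues. Taking $N=\sigma^{-s/2}X$ gives
\begin{align}\label{eq:root}
Q_\alpha(XX^\dagger\|\sigma)=\tr\big[(X^\dagger\sigma^{-s}X)^\alpha\big].
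\end{align}

For positive semi-definite $G$ and $W$ of the same size, Young's inequality reads
\begin{align}\label{eq:young}
\tr(GW^s)\leq(1-s)\tr G^\alpha+s\tr W.
\end{align}
To prove it, let $\{u_i\}$ and $\{v_j\}$ be orthonormal eigenbases of $G$ and $W$, with eigenvalues $g_i$ and $w_j$. The weighted arithmetic-geometric mean inequality gives $g_iw_j^s\leq(1-s)g_i^\alpha+sw_j$. Multiply by $|\langle u_i,v_j\rangle|^2$ and sum over $i$ and $j$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An integral formula for fractional powers}\label{sec:integral}

Put $c_s=\int_0^\infty t^{s-1}(1+t)^{-1}\,dt$. We only need to know that $0<c_s<\infty$.

\begin{theorem}\label{thm:integral}\emph{(Integral formula)}
Let $A$ and $B$ be positive semi-definite matrices of sizes $m\times m$ and $k\times k$. For every $m\times k$ matrix $X$,
\begin{align}\label{eq:integral}
c_s\tr(X^\dagger A^sXB^s)=\int_0^\infty\min_Y\Big\{\tr(Y^\dagger AYB)+t\|X-Y\|_2^2\Big\}\,t^{s-2}\,dt,
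\end{align}
where $Y$ ranges over all $m\times k$ matrices.
\end{theorem}

\begin{proof}
Write $X=(x_{ij})$ and $Y=(y_{ij})$ in orthonormal eigenbases of $A$ and $B$, with eigenvalues $a_i$ and $b_j$. The trace on the left is $\sum_{i,j}(a_ib_j)^s|x_{ij}|^2$, and the expression in braces is
\[
\sum_{i,j}\big(a_ib_j|y_{ij}|^2+t|x_{ij}-y_{ij}|^2\big).
\]
So it suffices to treat one entry. With $\lambda=a_ib_j\geq0$, completing the square gives
\[
\lambda|y|^2+t|x-y|^2=(\lambda+t)\Big|y-\frac{tx}{\lambda+t}\Big|^2+\frac{\lambda t}{\lambda+t}|x|^2,
\]
whose minimum over $y$ is the last term. Finally, $\int_0^\infty\frac{\lambda t}{\lambda+t}\,t^{s-2}\,dt=c_s\lambda^s$. This is clear for $\lambda=0$, and otherwise follows from the substitution $t=\lambda u$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Statement and proof of the main result}\label{sec:main}

Recall that every quantum channel between finite-dimensional systems has a Kraus representation $\Phi(Z)=\sum_{i=1}^nK_iZK_i^\dagger$ with $\sum_iK_i^\dagger K_i=I$~\cite{Choi}. We write $I_n\otimes Z$ for the block diagonal matrix with $n$ copies of $Z$.

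\begin{theorem}\label{thm:dpi}\emph{(Data processing inequality)}
Let $\Phi$ be a quantum channel between finite-dimensional systems, let $\rho$ and $\sigma$ be density matrices on its input space, and let $\alpha>1$. Then
\[
D_\alpha(\Phi(\rho)\|\Phi(\sigma))\leq D_\alpha(\rho\|\sigma).
\]
\end{theorem}

\begin{proof}
The right-hand side is infinite unless $\supp(\rho)\subseteq\supp(\sigma)$. We may therefore restrict the input space to $\supp(\sigma)$ and take $\sigma$ to be invertible. Put $\tau=\Phi(\sigma)$. Since $\rho\leq c\sigma$ for some $c$, we have $\Phi(\rho)\leq c\tau$, so $\supp(\Phi(\rho))\subseteq\supp(\tau)$. It remains to show that
\begin{align}\label{eq:Q}
Q_\alpha(\Phi(\rho)\|\tau)\leq Q_\alpha(\rho\|\sigma).
\end{align}

For a square matrix $Y$ on the input space, define the block row
\[
\wh Y=(K_1Y\ \ \cdots\ \ K_nY).
\]
The map $Y\mapsto\wh Y$ is linear and $\wh Y\wh Y^\dagger=\Phi(YY^\dagger)$. Taking traces gives $\|\wh Y\|_2=\|Y\|_2$.

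The block row $M=(K_1\sigma^{1/2}\ \cdots\ K_n\sigma^{1/2})$ satisfies $MM^\dagger=\tau$. Hence $M^\dagger\tau^{-1}M$ is an orthogonal projection, and so is at most $I$. Since $\wh Y=M(I_n\otimes\sigma^{-1/2}Y)$, it follows that
\[
\wh Y^\dagger\tau^{-1}\wh Y\leq I_n\otimes(Y^\dagger\sigma^{-1}Y).
\]
Let $\omega$ be any positive semi-definite block matrix of this size, and let $\omega_0$ be the sum of its $n$ diagonal blocks. Then $\omega_0\geq0$ and $\tr\omega_0=\tr\omega$. Taking the trace against $\omega$ yields
\begin{align}\label{eq:one}
\tr(\wh Y^\dagger\tau^{-1}\wh Y\omega)\leq\tr(Y^\dagger\sigma^{-1}Y\omega_0).
\end{align}

Now let $X=\rho^{1/2}$. For every $t>0$,
\[
\min_Z\Big\{\tr(Z^\dagger\tau^{-1}Z\omega)+t\|\wh X-Z\|_2^2\Big\}
\leq
\min_Y\Big\{\tr(Y^\dagger\sigma^{-1}Y\omega_0)+t\|X-Y\|_2^2\Big\},
\]
as one sees by trying $Z=\wh Y$ and using~\eqref{eq:one} and $\|\wh X-\wh Y\|_2=\|X-Y\|_2$. Integrating against $t^{s-2}\,dt$ and applying~\eqref{eq:integral} to both sides gives
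\begin{align}\label{eq:s}
\tr(\wh X^\dagger\tau^{-s}\wh X\,\omega^s)\leq\tr(X^\dagger\sigma^{-s}X\,\omega_0^s).
\end{align}

Finally, put $G=X^\dagger\sigma^{-s}X$ and $H=\wh X^\dagger\tau^{-s}\wh X$, and choose $\omega=H^\alpha$. Since $1+\alpha s=\alpha$, inequalities~\eqref{eq:s} and~\eqref{eq:young} give
\[
\tr H^\alpha=\tr(H\omega^s)\leq\tr(G\omega_0^s)\leq(1-s)\tr G^\alpha+s\tr H^\alpha.
\]
Thus $\tr H^\alpha\leq\tr G^\alpha$. By~\eqref{eq:root} this is~\eqref{eq:Q}, because $XX^\dagger=\rho$ and $\wh X\wh X^\dagger=\Phi(\rho)$.
\end{proof}

The proof never inverts $\rho$, $\Phi(\rho)$ or $\omega$, which is why their ranks do not matter. In~\cite{Wilde} the auxiliary weight is inverted, and it is carried back to the input by the Petz recovery map of $\rho$. Here it is carried back by adding its diagonal blocks.

The normalization of $\rho$ was not used, so for invertible $\sigma$ inequality~\eqref{eq:Q} holds for every $\rho\geq0$. The first paragraph of the proof also settles the limiting order $\alpha=\infty$, where $D_\infty(\rho\|\sigma)=\log\inf\{c:\rho\leq c\sigma\}$.

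%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Data processing extends to orders between $1/2$ and $1$}\label{sec:below}

The rest of the range found by Frank and Lieb follows by norm duality, an idea used in this setting in~\cite{BST,Jencova}. The only additional tool is H\"older's inequality~\cite[Chapter~IV]{Bhatia}: for matrices $A,B$ of the same shape and $p,q>1$ with $1/p+1/q=1$,
\[
|\tr(A^\dagger B)|\leq\|A\|_p\|B\|_q,
\qquad\text{where}\quad
\|A\|_p^p=\tr\big[(A^\dagger A)^{p/2}\big].
\]

\begin{theorem}\label{thm:below}\emph{(Orders below one)}
Let $\Phi$, $\rho$ and $\sigma$ be as in Theorem~\ref{thm:dpi}, and let $1/2\leq\beta<1$. Then $D_\beta(\Phi(\rho)\|\Phi(\sigma))\leq D_\beta(\rho\|\sigma)$.
\end{theorem}

\begin{proof}
As $\beta<1$, the claim is that $Q_\beta(\rho\|\sigma)\leq Q_\beta(\Phi(\rho)\|\tau)$, where $\tau=\Phi(\sigma)$. Only positive powers occur, so both sides are continuous in $\sigma$ and $\beta$. We may thus assume that $\sigma$ is invertible and $\beta>1/2$. Define $\alpha>1$ by $1/\alpha+1/\beta=2$. Then $s=(1-\beta)/\beta$ and $\alpha(2\beta-1)=\beta$.

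Put $X=\rho^{1/2}$, $F=X^\dagger\sigma^sX$ and $Y=\sigma^sXF^{\beta-1}$. We have $Y^\dagger X=F^\beta$ and $Y^\dagger\sigma^{-s}Y=F^{2\beta-1}$. Hence the positive number $Q=\tr F^\beta$ satisfies
\[
Q=Q_\beta(\rho\|\sigma)=\tr(Y^\dagger X)=Q_\alpha(YY^\dagger\|\sigma).
\]
In the notation of the previous proof, $\tr(\wh Y^\dagger\wh X)=\tr(Y^\dagger X)$ because $\sum_iK_i^\dagger K_i=I$. The range of $\wh X$ is $\supp(\Phi(\rho))\subseteq\supp(\tau)$, so $\wh X=\tau^{-s/2}\tau^{s/2}\wh X$. H\"older's inequality now gives
\begin{align*}
Q=\tr(\wh Y^\dagger\wh X)
&\leq\|\tau^{-s/2}\wh Y\|_{2\alpha}\,\|\tau^{s/2}\wh X\|_{2\beta}\\
&=Q_\alpha(\Phi(YY^\dagger)\|\tau)^{\frac1{2\alpha}}\,Q_\beta(\Phi(\rho)\|\tau)^{\frac1{2\beta}}\\
&\leq Q^{\frac1{2\alpha}}\,Q_\beta(\Phi(\rho)\|\tau)^{\frac1{2\beta}},
\end{align*}
where the last step is~\eqref{eq:Q} with $YY^\dagger$ in place of $\rho$. Since $1-\frac1{2\alpha}=\frac1{2\beta}$, we conclude that $Q\leq Q_\beta(\Phi(\rho)\|\tau)$.
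\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
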